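# The Factor 2 Is Optimal for Dynamic Multi-Period Routing with Long Time Windows in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Dynamic Multi-Period Routing Problem* (DMPRP) with windows of $\delta$ days, customers arrive online and each must be visited on one of $\delta$ consecutive days. The cost is the total length of the daily tours. In the *Online Target Date Assignment Problem* (OnlineTDAP), the day of the visit must moreover be fixed when the customer arrives. Serving all pending customers every $\delta$ days is 2-competitive for both problems.

We show that this factor cannot be improved when the windows are long. In general metric spaces, the optimal randomized competitive ratio of the DMPRP is at least $2-O((\log\delta)^{-1/8})$. For the OnlineTDAP we prove a lower bound of $2-O(\log\log\delta/\log\delta)$ already in the Euclidean plane. Both bounds hold against the oblivious adversary and allow customer sets to be split arbitrarily. In contrast, we give a randomized algorithm for the DMPRP on trees, including the real line, that is 1.962-competitive for every window length and every planning horizon.

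## 1 Introduction

A company that promises service within a fixed number of days can shorten its routes by choosing on which day to visit each customer. The route of a single day can be optimized offline. The choice of days has to be made online, since later customers are not yet known.

There are two natural versions of this choice. A delivery company can decide each morning which of the waiting customers to visit. This is the *Dynamic Multi-Period Routing Problem* (DMPRP), introduced for windows of two days by Angelelli et al. [1, 2]. A repair service has to name a day when the customer calls. This is the *Online Target Date Assignment Problem* (OnlineTDAP) of Heinz et al. [8], with the Traveling Salesman Problem as downstream problem and total cost as objective.

In both versions the company can ignore the positions of its customers and simply serve everybody once every $\delta$ days, where $\delta$ is the window length. This costs at most twice the optimum. We ask whether using the positions, splitting customer sets or randomizing gives a better guarantee that is valid for all window lengths.

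**Related work** Heinz et al. [8] gave a 2-competitive algorithm for the OnlineTDAP and a lower bound of $\sqrt2$ for deterministic algorithms. Subsequent work concentrated on two feasible days per customer. In this case Angelelli et al. obtained a 3/2-competitive algorithm on the line [2] and a deterministic lower bound of 3/2 in the plane [1]. Further deterministic strategies were analyzed by Gassner et al. [6].

Hiller et al. [9], whose paper is our starting point, introduced randomization. For $\delta=2$ they proved lower bounds of $(1+\sqrt2)/2$ on the line and 5/4 in the plane, and they matched the first bound for two planning periods. They asked how much can be gained by combining randomization with splitting, and what can be achieved over an arbitrary horizon. We are not aware of an earlier lower bound approaching 2 for either problem, even for deterministic algorithms.

On trees, the DMPRP is multi-level aggregation with deadlines [3] restricted to windows of equal length. If lengths may differ, the optimal ratios on the line are 4 for deterministic [3] and $e$ for randomized algorithms [10]. The corresponding lower bounds depend on unequal lengths. Bienkowski et al. [4] studied equal lengths offline on trees of depth two. They used the fact that a location is paid for once or twice, depending on whether it is visited in the intersection of its windows. Our constructions use this fact too.

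**Our results** Our main result is that 2 is the best competitive ratio for the DMPRP that holds for all window lengths and all metric spaces, even for randomized splitting algorithms (Theorem 3.1). For the OnlineTDAP the same is true in the Euclidean plane (Theorem 3.7). This closes the gap between $\sqrt2$ and 2 from [8] in the limit of long windows. For the DMPRP on trees, the factor 2 can be beaten by a constant independent of the window length and the horizon (Theorem 4.2).

Table 1 summarizes these results. The new lower bounds are asymptotic in $\delta$ and say nothing about $\delta=2$.

| | DMPRP, lb | DMPRP, ub | OnlineTDAP, lb | OnlineTDAP, ub |
|---|---|---|---|---|
| trees | 1.207 [9] | **1.962** | 1.207 [9] | 2 [8] |
| Euclidean plane | 5/4 [9] | 2 [8] | **2** | 2 [8] |
| general metric spaces | **2** | 2 [8] | **2** | 2 [8] |

Table 1: Lower and upper bounds on the best randomized competitive ratio valid for all window lengths. Bold entries are proved here.

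Section 2 defines the problems and recalls the upper bound of 2. Section 3 contains the two lower bounds, and Section 4 the algorithm for trees.

## 2 Problem definition and preliminaries

Let $M$ be a metric space with a depot $o$. A *customer* has a position in $M$ and a release day $t\in\mathbb Z$. It must be served on one of the days $t,\dots,t+\delta-1$, the last of which is its *deadline*. An instance $\sigma$ is a finite set of customers, several of which may share a position. The horizon is arbitrary and unknown to the algorithm.

Serving a set $S$ on one day costs the length $L(S)$ of a shortest closed tour through $o$ and $S$. The function $L$ is monotone and subadditive. The goal is to minimize the total cost over all days.

In $\mathrm{DMPRP}_\delta(M)$, an online algorithm learns on each day the newly released customers and then chooses which pending customers to serve. In $\mathrm{OnlineTDAP}_\delta(M)$, it must fix the service day of each customer on the release day. We let it see all customers of that day first, which only strengthens a lower bound. The two problems have the same offline optimum $\mathrm{OPT}$, so lower bounds for the DMPRP also hold for the OnlineTDAP.

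We write $[m]=\{1,\dots,m\}$.

### 2.1 Online algorithms and competitive analysis

A randomized online algorithm $\mathrm{ALG}$ is *$c$-competitive* against the oblivious adversary if $\mathbb E[\mathrm{ALG}(\sigma)]\le c\,\mathrm{OPT}(\sigma)$ for every instance $\sigma$. Its *competitive ratio* is the infimum of these $c$. Running time is not restricted. We use the following standard tool (see [5]).

**Theorem 2.1 (Yao's Principle)** *Suppose that a finitely supported distribution on instances satisfies $\mathbb E[\mathrm{ALG}]\ge c\,\mathbb E[\mathrm{OPT}]>0$ for every deterministic online algorithm $\mathrm{ALG}$. Then every randomized online algorithm has competitive ratio at least $c$.*

### 2.2 Periodic batching

The *batch* $C_i$ consists of the customers released on days $(i-1)\delta+1,\dots,i\delta$. The days $i\delta,\dots,(i+1)\delta-1$ form *block* $i$.

> **Algorithm** BATCH
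> For every $i$, serve $C_i$ on day $i\delta$.

The following is a simple variant of the upper bound in [8].

**Proposition 2.2** *BATCH is 2-competitive for both problems in every metric space. If its calendar is shifted by a uniformly random number of days in $[\delta]$, it is $(2-1/\delta)$-competitive.*

*Proof.* The cost $L(C_i)$ is at most the total length of the optimal tours that serve a customer of $C_i$. A tour on day $s$ serves customers of at most two batches. It serves customers of at most one batch if $s$ is a service day of BATCH, which has probability $1/\delta$ under the random shift. □

## 3 Lower bounds for randomized algorithms

### 3.1 General metric spaces

**Theorem 3.1** *For every integer $k\ge10$ there are a finite metric space $M_k$ and a number $N=2^{O(k^8)}$ such that, for every $\delta\ge N$, every randomized online algorithm for $\mathrm{DMPRP}_\delta(M_k)$ has competitive ratio at least $2-20/k$.*

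Thus the optimal randomized ratio for general metric spaces lies between $2-O((\log\delta)^{-1/8})$ and $2-1/\delta$.

We first describe the idea. Certain vertices, called terminals, are requested long in advance. Later they are requested again, together with two incident links. To pay for a terminal only once, an algorithm has to traverse these two links at the right time. The offline solution achieves this for all terminals, using routes that pass through $k$ levels.

The online algorithm learns which terminal a route uses at one level only after the deadlines of the advance requests at all lower levels of that route have passed. Hence a route contains at most one terminal for which the time is known to be right. The algorithm might try to combine such terminals from different routes. However, the links that a tour uses an odd number of times form cycles, and we build the graph so that all cycles useful for this purpose are long.

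We need finite groups without short relations. The following construction is that of Margulis [11].

**Lemma 3.2** *For all integers $a,R\ge1$ there is a group $\Gamma$ of order at most $16(13a^2)^{4R}$ with elements $\gamma_1,\dots,\gamma_a$ such that no nonempty reduced word of length at most $R$ in the $\gamma_i^{\pm1}$ equals the identity.*

*Proof.* By Sanov's theorem [12], the matrices $A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group. Hence so do the matrices
$$A^iBA^{-i}=\begin{pmatrix}1+4i&-8i^2\\2&1-4i\end{pmatrix},\qquad i\in[a].$$
They and their inverses have absolute row sums at most $13a^2$. A nonempty reduced word of length at most $R$ is therefore a matrix other than the identity, with entries of absolute value at most $(13a^2)^R$. It remains different from the identity modulo $q=2(13a^2)^R$. Take $\Gamma=\mathrm{SL}_2(\mathbb Z/q\mathbb Z)$. □

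**The skeleton.** Put $m=k^2$ and $R=5k^2$. For $0\le j<k$, a *label of level $j$* is a tuple $(U_{j+1},\dots,U_k)$ of nonempty subsets of $[m]$.

We define graphs called *modules* of levels $0,\dots,k$. Their edges are called *links* and are of two kinds, *stems* and *arms*. A module of level 0 consists of a *base* vertex joined by stems to $k$ *terminals*.

For $j\ge1$, let $Y$ be the set of terminals of the module of level $j-1$. Greedily choose a coloring $\chi$ of $Y$ in which distinct terminals at distance at most $R$ in that module have different colors. By Lemma 3.2, choose a group $\Gamma$ with one element $\gamma(t,\omega,c)$ for every $t\in[m]$, every label $\omega$ of level $j-1$ and every color $c$. The module of level $j$ has the following parts.

- For each $(t,g)\in[m]\times\Gamma$, it contains a copy of the module of level $j-1$. We call this copy a *child of phase $t$*.
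- For each $(g,y)\in\Gamma\times Y$, it has a *hub*. The hub is joined by stems to $m$ new terminals, one of each *class* $1,\dots,m$.
- For each label $\omega$ of level $j-1$, terminal $y$ of child $(t,g)$ is joined to the hub $\big(g\,\gamma(t,\omega,\chi(y)),\,y\big)$ by an arm with label $\omega$.

By the terminals of a module we always mean the new ones. The construction has the following property.

(∗) *For fixed $t$ and $\omega$, the arms with label $\omega$ match the terminals of the children of phase $t$ bijectively to the hubs.*

The *skeleton* is the module of level $k$. From now on, a module means one of the copies contained in the skeleton. Let $N$ be the number of modules of level 0. A module has as many terminals as its children together, so every level has $n=kN$ terminals.

All degrees are $2^{O(k^3)}$. Each coloring therefore uses $2^{O(k^5)}$ colors, each group has order $2^{O(k^7)}$, and $N=2^{O(k^8)}$.

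Let $K$ be a module of level less than $k$. The only links of the skeleton that leave $K$ are the arms at its terminals, which we call its *exits*. An *excursion* from $K$ is a walk in the skeleton without repeated links that starts and ends in $K$, has at least one inner vertex, and has all inner vertices outside $K$. Its first and last links are exits.

**Lemma 3.3** *Every excursion has more than $R$ links.*

*Proof.* We use downward induction on the level of $K$. Let $K'$ be the parent of $K$. An excursion from $K$ that leaves $K'$ contains an excursion from $K'$, and the induction hypothesis applies. This case cannot occur when $K'$ is the skeleton.

Suppose now that the excursion stays in $K'$ and has at most $R$ links. It uses no stem at a hub of $K'$, since these stems are dead ends within $K'$. So it repeatedly takes an arm to a hub of $K'$, takes another arm to a child, and possibly moves within that child. Let $\gamma_1,\dots,\gamma_{2r}$ be the letters $\gamma(t,\omega,c)$ of these arms. As the excursion returns to the child where it began,
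$$\gamma_1\gamma_2^{-1}\gamma_3\gamma_4^{-1}\cdots\gamma_{2r-1}\gamma_{2r}^{-1}=1 .$$

A hub and a letter determine at most one arm, so consecutive arms at a hub have different letters. Next consider the arms by which the excursion enters and then leaves a child. If their letters were equal, they would have the same label, and their terminals would have the same color. These terminals are at distance at most $R$ within the child, so they would coincide, and so would the two arms. Hence the word is reduced, contrary to Lemma 3.2. □

**The metric space.** A *route* is a path obtained as follows. Choose a terminal $y_0$ of level 0, a label $(U_1,\dots,U_k)$, and classes $c_j\in U_j$ for $j\in[k]$. Go from the base of $y_0$ to $y_0$. For $j=1,\dots,k$, leave $y_{j-1}$ by its arm with label $(U_j,\dots,U_k)$, and then take the stem to the terminal $y_j$ of class $c_j$. A route has $2k+1$ links.

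We extend the skeleton to a weighted multigraph.

- Every stem and arm has length 1 and is subdivided into $k$ edges of length $1/k$.
- For every route, we add a *return link* of length 4 between its two ends.
- We add a depot and join it to every base by a *depot link* of length $2k$.

Let $M_k$ be the shortest path metric of this graph.

**The customers.** Assign the days $1,\dots,N$ to the modules of level 0 in depth-first order, listing the children of every module by increasing phase. Each module of positive level then occupies an interval of days, divided into $m$ consecutive phases. Let $K_j(s)$ be the module of level $j$ that occupies day $s$.

For each module $K$ of positive level, draw independently a uniformly random permutation $\pi_K$ of $[m]$. During phase $t$ of $K$, the classes $\pi_K(t),\dots,\pi_K(m)$ are *open* and the others are *closed*. We call phase $t$ the *own phase* of the terminals of $K$ of class $\pi_K(t)$.

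Let $U_j(s)$ be the set of open classes of $K_j(s)$ on day $s$. For a module $K$ of level $j<k$, the label $(U_{j+1}(s),\dots,U_k(s))$ is the same for all days $s$ of $K$. The *true arm* of a terminal of $K$ is its arm with this label.

The $(k-1)n$ terminals of levels $1,\dots,k-1$ are called *inner*. For each inner terminal $y$ of a module $K$ we release the following customers.

1. One customer at $y$ whose deadline is the last day of $K$.
2. On the first day of every phase of $K$ in which the class of $y$ is open, one customer at every vertex of the stem and the true arm of $y$. This includes $y$ and the subdivision vertices.

Since $\delta\ge N$, the customers of type 1 are released by day 1, and those of type 2 have deadline at least $N$.

**Lemma 3.4** *For every choice of the permutations, $\mathrm{OPT}\le(2k+9)n$.*

*Proof.* On day $s\in[N]$, go to the base of $K_0(s)$. For each of its $k$ terminals, follow the route that uses true arms and chooses at every hub the terminal whose own phase is the current one. Come back by the return link. Finally return to the depot. This costs $4k+k(2k+5)=k(2k+9)$ per day.

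By (∗) and induction on the level, every terminal of positive level lies on exactly one of these routes, on a day of its own phase. For an inner terminal, this route contains its stem and its true arm. On that day all its customers have been released, and none of their deadlines has passed. □

Now fix a deterministic online algorithm $\mathrm{ALG}$. Using fixed shortest paths, regard its tours as closed walks in the graph. On any day, the numbers of traversals of the edges of one link have the same parity. We call the link *odd* or *even* on that day accordingly. Every vertex of the unsubdivided graph is incident with an even number of odd links.

An inner terminal of $K$ is *saved* if its true arm is odd on some day between the first day of its own phase and the last day of $K$, inclusive. Its *star* consists of its stem and all its arms. The stars are edge-disjoint.

**Lemma 3.5** *The total distance that $\mathrm{ALG}$ travels in the star of an inner terminal $y$ is at least 2. If $y$ is not saved, it is at least $4-4/k$.*

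*Proof.* Each day on which $y$ is visited contributes at least 2. It remains to consider an unsaved terminal $y$ that is visited on only one day $s$. All customers at $y$ are served on that day, so $s$ lies between the first day of the own phase of $y$ and the last day of its module. A link at $y$ can be odd only on day $s$. Hence the true arm is always even.

Consider a stem or arm that is always even and has a customer at every vertex. At most one of its edges is never used, since the vertices between two unused edges could not be reached. Every other edge is used at least twice. Such a link contributes at least $2-2/k$.

This applies to the true arm. If the stem is always even, it applies to the stem too. Otherwise the stem is odd on day $s$, and by parity so is an arm of $y$ other than the true arm. These two links contribute at least 2. □

For $s\in[N]$, let $a_s$, $r_s$ and $b_s$ be the numbers of odd skeleton links, odd return links and odd depot links on day $s$. Consider an inner terminal of one of the modules $K_j(s)$ whose true arm is odd on day $s$. We call it

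- a *sure hit* if its class is closed on day $s$, and
- a *lucky hit* if the current phase is its own phase and is not among the last $k$ phases.

The next lemma is the central step.

**Lemma 3.6** *There are at most $2r_s+kb_s+a_s/(2k)$ sure hits on day $s$.*

*Proof.* We first show that a route contains the true arm of at most one sure hit. Suppose that a route with label $(U_1,\dots,U_k)$ contains those of two sure hits $y_i$ and $y_j$, of levels $i<j$. The true arm of $y_i$ has label $(U_{i+1}(s),\dots,U_k(s))$, so $U_j=U_j(s)$. By the definition of a route, the class of $y_j$ lies in $U_j$. It is therefore open, a contradiction.

Let $F$ be the sum modulo 2 of the set of odd skeleton links and the routes of the $r_s$ odd return links. Then
$$|F|\le a_s+(2k+1)r_s .$$
By the first paragraph, all but at most $r_s$ sure hits have their true arm in $F$.

A route forms a cycle with its return link. So the vertices of odd degree in $F$ are exactly the $b_s$ bases with an odd depot link, and $F$ decomposes into cycles and $b_s/2$ paths.

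Fix $j\in[k-1]$. Apart from at most two per path, the exits of $K_j(s)$ on these cycles and paths are the first and last links of link-disjoint excursions. By Lemma 3.3, $F$ contains at most $2|F|/R+b_s$ exits of $K_j(s)$. The true arm of a sure hit of level $j$ is such an exit. Summing over $j$, the number of sure hits is at most
$$r_s+kb_s+\frac{2}{5k}\big(a_s+(2k+1)r_s\big)\le 2r_s+kb_s+\frac{a_s}{2k}.\qquad\square$$

*Proof of Theorem 3.1.* We first bound the lucky hits. Let day $s$ lie in phase $t\le m-k$ of $K=K_j(s)$. Condition on $\pi_K(1),\dots,\pi_K(t-1)$ and on the permutations of all other modules. This determines all customers released up to day $s$, the walk of $\mathrm{ALG}$ on day $s$, and the true arms of the terminals of $K$.

The class $\pi_K(t)$ is still uniform among the $m-t+1>k$ open classes. So each terminal of $K$ with an odd true arm is a lucky hit with probability at most $1/k$. Summing over the levels, the expected number of lucky hits on day $s$ is at most $\mathbb E[a_s]/k$.

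Let $W$ be the number of saved terminals. Exactly $(k-1)n/k$ inner terminals have one of the last $k$ phases as own phase. Every other saved terminal is a sure or lucky hit on some day. By Lemma 3.6 and $\sum_s a_s\le\mathrm{ALG}$,
$$2\,\mathbb E[W]\le\frac{2(k-1)n}{k}+\mathbb E\Big[\sum_s(4r_s+2kb_s)\Big]+\frac3k\,\mathbb E[\mathrm{ALG}].$$

Return links and depot links belong to no star, so Lemma 3.5 gives
$$\mathrm{ALG}\ge\Big(4-\frac4k\Big)(k-1)n-2W+\sum_s(4r_s+2kb_s).$$
Together these inequalities yield $(1+3/k)\,\mathbb E[\mathrm{ALG}]\ge(4-6/k)(k-1)n$. With Lemma 3.4 we obtain
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\ge 2\,\frac{(1-\frac3{2k})(1-\frac1k)}{(1+\frac3k)(1+\frac9{2k})}\ge2-\frac{20}k .$$
The theorem follows from Yao's Principle. □

### 3.2 Appointments in the Euclidean plane

If service days must be fixed on arrival, customers close to a single circle suffice. The construction proceeds in rounds on geometrically shrinking time scales, a device also used for line aggregation in [10].

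**Theorem 3.7** *Let $k\ge3$ be an integer and $\delta\ge2k^k$. Every randomized online algorithm for $\mathrm{OnlineTDAP}_\delta(\mathbb R^2)$ has competitive ratio at least $2-6/(k+1)$. In particular, the ratio is at least $2-O(\log\log\delta/\log\delta)$.*

*Proof.* Let $\mu$ be a large integer. We use polar coordinates about a center at distance $1+1/\mu$ from the depot. For $d\ge1$ put $h_d=\mu^{-2d}$. Let $A_d$ consist of $\mu^{2d+1}$ equally spaced points on the circle of radius 1, one of them at angle 0. Let $B_d$ consist of the points with the same angles on the circle of radius $1+h_d$. We call these sets *lanes*. Note that $A_1\subset A_2\subset\cdots$.

The *band* of $A_d$ or $B_d$ is the closed annulus of points within distance $h_d/3$ of its circle. The depot lies in no band. The band of $B_d$ is disjoint from those of $A_e$ for $e\ge d$ and of $B_e$ for $e>d$.

*The customers.* There are $k$ rounds. Put $g_i=2k^{k-i}$, and draw $J_1,\dots,J_k$ independently and uniformly from $[k]$. Round $i$ starts on day $s_i$, with $s_1=1$, and has $J_i$ *steps*. Step $j$ takes place on day $s_i+(j-1)g_i$ and releases customers at all points of the next lane in the sequence $A_1,A_2,\dots$.

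Suppose that the last step of round $i$ releases $A_{d_i}$ on day $r_i$. Then $B_{d_i}$ is released on day $r_i+1$, and we put
$$s_{i+1}=r_i+\delta-g_i>r_i+1 .$$
At most $k^2+k$ lanes are released in total.

*The offline cost.* On day $r_i+1$, serve $B_{d_i}$, the lanes of all steps of round $i$ except the last, and, if $i>1$, the lane $A_{d_{i-1}}$. We have $r_i+1\le s_i+kg_i-1\le s_i+\delta-1$. The deadline of $A_{d_{i-1}}$ is $s_i+g_{i-1}-1=s_i+kg_i-1$. So all these customers are served on time.

They all lie in $B_{d_i}\cup A_{d_i-1}$, where $A_0=\emptyset$. Follow the circle of $B_{d_i}$ and make a radial detour to each point of $A_{d_i-1}$. The detours cost at most $2h_{d_i}\mu^{2d_i-1}=2/\mu$. One further tour serves $A_{d_k}$. Hence
$$\mathrm{OPT}\le(k+1)\big(2\pi+O(1/\mu)\big).\tag{1}$$

*Marking lanes.* Fix a deterministic online algorithm. As it may split lanes, we treat each angle $\theta$ separately. The *day of a lane at $\theta$* is the day assigned to its customer whose angle is closest to $\theta$, with ties broken in a fixed way.

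A step of round $i$ is *late* if the day of its lane at $\theta$ is among the last $g_i$ days of its window. Different late steps of one round have different days. In round $i$ we mark lanes as follows.

- (a) If the last step is not late, mark $A_{d_i}$ and $B_{d_i}$.
- (b) If the last step and at least two earlier steps are late, mark the lanes of the first two late steps.
- (c) Otherwise mark nothing.

Given $J_1,\dots,J_{i-1}$, the decisions in steps $1,\dots,J_i$ are those that the algorithm would make if the round had $k$ steps. Case (c) occurs only if $J_i$ is the first or second late step of that run, which has probability at most $2/k$. So the number $X(\theta)$ of marked lanes satisfies
$$\mathbb E[X(\theta)]\ge 2(k-2).\tag{2}$$

We claim that marked lanes with the same day at $\theta$ have disjoint bands. Two such lanes from the same round must be $A_{d_i}$ and $B_{d_i}$. For different rounds, note that every marked lane of round $i$ other than $B_{d_i}$ has its day before $s_{i+1}$. In case (a) this holds because the last step is not late. In case (b) the deadline is at most $r_i-g_i+\delta-1$. So only $B_{d_i}$ can share its day with a lane of a later round, and its band is disjoint from the bands of all those lanes. This proves the claim.

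*The online cost.* Call $\theta$ *bad* for a lane if the tour on the lane's day at $\theta$ has no point of angle $\theta$ in the lane's band.

Consider a lane of index $d$ and a tour of length $\ell$. A *piece* is a maximal part of the tour that lies inside the band and contains a point of the lane. A piece enters and leaves the band, so it has length at least $2h_d/3$. There are thus at most $3\ell/(2h_d)$ pieces.

The angles of a piece form an arc or the whole circle. A bad angle whose day is the day of this tour lies outside one of these arcs, but within $\pi h_d/\mu$ of it. Such angles have measure at most
$$\frac{3\ell}{2h_d}\cdot\frac{2\pi h_d}{\mu}=\frac{3\pi\ell}{\mu}.$$
Summing over the tours, the bad angles of each lane have measure at most $3\pi\,\mathrm{ALG}/\mu$.

Each marked lane for which $\theta$ is not bad gives an intersection of a tour with the ray of angle $\theta$, at radius at least $1-1/\mu$. By the claim, the intersections obtained for the same tour are distinct. The length of a polygonal tour is at least $1-1/\mu$ times the integral over $\theta$ of its number of such intersections. Therefore
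$$\int_0^{2\pi}X(\theta)\,d\theta\le\Big(\frac1{1-1/\mu}+\frac{3\pi(k^2+k)}\mu\Big)\mathrm{ALG}.$$
Take expectations and use (1), (2) and Yao's Principle. Letting $\mu\to\infty$ gives the lower bound $2(k-2)/(k+1)=2-6/(k+1)$. □

## 4 A randomized algorithm for trees

Let $M$ be a weighted tree rooted at the depot, and let $w_e$ be twice the length of edge $e$. If $E(S)$ denotes the set of edges on the paths from the root to the customers of $S$, then $L(S)=w(E(S))$. This covers the real line by taking the depot and the customer positions as vertices, since subdividing an edge does not affect the algorithm.

The idea is to spread an occasional batch $C_i$ over block $i$, so that its tours can also collect customers of $C_{i+1}$. For this the tours should be late, and they should not share many edges.

A *schedule* $\tau$ for $C_i$ assigns to each of its customers a day between $i\delta$ and the customer's deadline. For $e\in E(C_i)$, let $D_\tau(e)$ be the set of days assigned to the customers below $e$. Define
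$$\mathrm{exc}(\tau)=\sum_{e\in E(C_i)}w_e\big(|D_\tau(e)|-1\big),$$
$$\mathrm{early}(\tau,\tau')=w\big(\{e\in E(C_i):\min D_\tau(e)<\min D_{\tau'}(e)\}\big).$$
Serving $C_i$ according to $\tau$ costs $L(C_i)+\mathrm{exc}(\tau)$. The next proof combines several independent samples, in the spirit of boosted sampling [7].

**Lemma 4.1** *There is a distribution on schedules $\tau$, depending only on $C_i$, such that for every schedule $\tau'$,*
$$\mathbb E\big[2\,\mathrm{exc}(\tau)+\mathrm{early}(\tau,\tau')\big]\le10\,\mathrm{exc}(\tau')+\tfrac16L(C_i).$$

*Proof.* There are finitely many schedules. By the minimax theorem, it suffices to find, for every distribution of $\tau'$, an independent random $\tau$ that satisfies the inequality in expectation.

Draw five independent copies $\tau_1,\dots,\tau_5$ of $\tau'$, and let $\tau$ be their pointwise maximum. This is again a schedule. Fix an edge $e$ and put $t=\max_j\min D_{\tau_j}(e)$. Every day in $D_\tau(e)$ is at least $t$, and each one larger than $t$ is a nonminimal element of some $D_{\tau_j}(e)$. Hence $\mathrm{exc}(\tau)\le\sum_j\mathrm{exc}(\tau_j)$.

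The edge $e$ counts toward $\mathrm{early}(\tau,\tau')$ only if $\min D_{\tau'}(e)>t$. By symmetry among the six schedules, this has probability at most $1/6$. □

For a schedule $\tau$ and a day $s$, put
$$F_s=\{e: s\in D_\tau(e)\},\qquad X_s=\{e: D_\tau(e)=\{s\}\}.$$

> **Algorithm** RSPREAD
> Choose a residue $\rho$ modulo 12 uniformly at random.
>
> If $i\not\equiv\rho$, serve all pending customers of $C_i$ on day $i\delta$.
>
> If $i\equiv\rho$, draw a schedule $\tau$ for $C_i$ as in Lemma 4.1 on day $i\delta$. On each day $s$ of block $i$, let $Q_s$ be the set of pending customers of $C_{i+1}$. Serve $\tau^{-1}(s)$ together with a set $S_s\subseteq Q_s$ that minimizes
> $$w\big(E(S_s)\setminus F_s\big)+\tfrac1{10}\,w\big(X_s\cap E(Q_s\setminus S_s)\big).\tag{3}$$

Two consecutive batches are never both spread. So all customers of a spread batch are still pending when its schedule is drawn.

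**Theorem 4.2** *For every tree metric $M$ and every $\delta$, RSPREAD is $(2-\frac7{180})$-competitive for $\mathrm{DMPRP}_\delta(M)$ against the oblivious adversary.*

*Proof.* Fix an optimal solution. Let $n_i(e)$ be the number of its tours in block $i$ that use $e$, and put $o_i=\sum_e w_en_i(e)$. Define
$$\Delta_i=o_{i-1}+o_i-L(C_i)=\sum_e w_e\big(n_{i-1}(e)+n_i(e)-\mathbf 1[e\in E(C_i)]\big).\tag{4}$$
Every term is nonnegative, because $C_i$ is served in blocks $i-1$ and $i$. With $\Delta=\sum_i\Delta_i$, the cost of BATCH is $2\,\mathrm{OPT}-\Delta$.

Suppose that $C_i$ is spread. Let $G_i$ be $L(C_i)+L(C_{i+1})$ minus the cost of RSPREAD for these two batches. We show that
$$\mathbb E[G_i]\ge o_i-11\Delta_i-\Delta_{i+1}-\tfrac4{15}L(C_i).\tag{5}$$

Let $\tau^*$ be the schedule obtained from the optimal service days of $C_i$ by replacing all days before $i\delta$ with $i\delta$. Let $z$ be the weight of the edges outside $E(C_i)$ with $n_i(e)\ge1$. By (4),
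$$\mathrm{exc}(\tau^*)+z\le\Delta_i.\tag{6}$$

Call $e$ *clean* if $e\in E(C_i)\cap E(C_{i+1})$, $n_i(e)=1$ and $n_{i-1}(e)=n_{i+1}(e)=0$. Every other edge contributes at least $w_en_i(e)$ to $\Delta_i+\Delta_{i+1}$. Indeed, for $n_i(e)\ge2$ it contributes at least $w_e(2n_i(e)-2)$, and for $n_i(e)=1$ one of its two terms is at least $w_e$. So the clean edges have weight at least $o_i-\Delta_i-\Delta_{i+1}$.

The optimal solution serves all customers of $C_i\cup C_{i+1}$ below a clean edge $e$ on one day $s(e)$ of block $i$. In particular, $D_{\tau^*}(e)=\{s(e)\}$. Let $H_s$ be the set of clean edges $e\in X_s$ with $s(e)\le s$. A clean edge that lies in no $H_s$ counts toward $\mathrm{exc}(\tau)$ or $\mathrm{early}(\tau,\tau^*)$. Hence
$$\sum_s w(H_s)\ge o_i-\Delta_i-\Delta_{i+1}-\mathrm{exc}(\tau)-\mathrm{early}(\tau,\tau^*).\tag{7}$$

We now use the minimality of $S_s$ twice. Comparing with the empty set in (3) gives $w(E(S_s)\setminus F_s)\le w(X_s)/10$. The sets $X_s$ are disjoint, so the tours in block $i$ cost at most
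$$L(C_i)+\mathrm{exc}(\tau)+\tfrac1{10}L(C_i).\tag{8}$$

Next compare $S_s$ with the set obtained by adding all customers of $Q_s$ below an edge of $H_s$. Let $Z_s$ be the set of edges that this adds to the first term of (3). Minimality gives
$$w\big(H_s\cap E(Q_s\setminus S_s)\big)\le10\,w(Z_s).$$

An edge of $Z_s$ is not in $F_s$, so it lies below an edge $e\in H_s$. It is not in $E(C_i)$, since all customers of $C_i$ below $e$ are scheduled on day $s$. It is used by the optimal tour on day $s(e)$. Moreover, the sets $Z_s$ are disjoint, since no path from the root meets both $X_s$ and $X_{s'}$ for $s\ne s'$. Thus $\sum_s w(Z_s)\le z$.

All customers of $C_{i+1}$ below an edge $e\in H_s$ are released by day $s(e)\le s$. So unless $e\in E(Q_s\setminus S_s)$, the tour on day $(i+1)\delta$ does not use $e$. That tour therefore costs at most
$$L(C_{i+1})-\sum_s w(H_s)+10z.\tag{9}$$

Combining (7), (8) and (9) yields
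$$G_i\ge o_i-\Delta_i-\Delta_{i+1}-2\,\mathrm{exc}(\tau)-\mathrm{early}(\tau,\tau^*)-10z-\tfrac1{10}L(C_i).$$
Lemma 4.1 and (6) now give (5).

Each batch is spread with probability $1/12$. Summing (5) over all $i\in\mathbb Z$ and using $\sum_iL(C_i)\le2\,\mathrm{OPT}$, we obtain
$$\mathbb E[\mathrm{RSPREAD}]\le2\,\mathrm{OPT}-\Delta-\tfrac1{12}\Big(\tfrac7{15}\mathrm{OPT}-12\Delta\Big)=\Big(2-\tfrac7{180}\Big)\mathrm{OPT}.\qquad\square$$

**Remark** The distribution in Lemma 4.1 can be computed by a finite linear program. We do not claim a polynomial running time, and we have not optimized the constant.

## 5 Conclusion

For long windows, periodic batching has an asymptotically optimal competitive ratio for the DMPRP in general metric spaces and for the OnlineTDAP in the Euclidean plane. In these settings, neither randomization nor splitting improves the factor 2 by a constant. For the DMPRP on trees, their combination does.

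Two cases in Table 1 remain open even qualitatively. We do not know whether a ratio bounded away from 2 for all window lengths is possible for the DMPRP in the plane, or for the OnlineTDAP on trees. It would also be interesting to determine how fast the optimal randomized ratio in general metric spaces approaches 2. Its distance from 2 lies between $1/\delta$ and $O((\log\delta)^{-1/8})$.
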